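# Learning a Global Network Model from One Local View, at Every Depth and Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual with knowledge depth $L$ sees the paths of length at most $L$ that start from them. We determine what this single view reveals about a latent space model whose kernel is arbitrary, apart from being bounded above and away from zero. Let $n$ be the population size and $d$ the average degree. If $d^{2L-1}/n\to\infty$, a polynomial-time algorithm consistently estimates the entire model and $n$ itself, even though the view is biased and may cover a vanishing fraction of the population. No estimator can do so if this ratio stays bounded. Below the threshold we identify what remains. Views from two models are asymptotically indistinguishable if they agree on an explicit family of rooted subgraph densities, and perfectly distinguishable otherwise. The family grows through infinitely many transitions, at $d=n^{c/((2L-1)c+1)}$ for $c=1,2,\dots$. Finally, the connection probabilities among the people within distance $r$ can be estimated if and only if $d^{2L-r}/n\to\infty$.

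## 1 Introduction

People form their picture of a society from their friends and their friends' friends. Han, Wang and Tong (2020) formalized this by giving one individual a knowledge depth $L$. For $L=2$ they recovered the communities of a block model at edge density $\rho\gg n^{-1/2}$. Wang, Han, Wu and Wang (2025) fitted an inner-product latent space model to the same view, at density $\rho\ge n^{-1/7}$. Their error bound contains a bias term driven by the imbalance of the individual's neighborhood, a quantity they compute from the full network. They leave larger depths open.

Both papers try to place every member of the population, which requires seeing nearly all of them. The question behind them is broader: what can one person know about the network as a whole? We answer it for a nonparametric model and every $L\ge2$. For average degree $d=n^a$, the answer is as follows.

| Exponent $a$ | What the view determines |
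|---|---|
| $0<a<\frac1{2L}$ | densities of rooted trees of depth at most $L$, and nothing more |
| $\frac{c}{(2L-1)c+1}<a<\frac{c+1}{(2L-1)(c+1)+1}$ | densities of patterns with at most $c$ links (Section 4.2), and nothing more |
| $a>\frac1{2L-1}$ | the whole model, including the population size |
| $a>\frac1{2L-r}$, $1\le r\le L$ | also the connection probabilities within distance $r$ |

For $L=2$, the transitions $n^{1/4},n^{2/7},n^{3/10},\dots$ accumulate at $n^{1/3}$. Just above that degree the individual sees about $n^{2/3}$ people and can learn the law of the entire network. Placing everyone requires $d\gg n^{1/2}$.

### 1.1 Related work and preview of contributions

Nonparametric estimation from a full sparse network is treated by Borgs, Chayes, Cohn and Ganguly (2021). Wu, Levina and Zhu (2018) and Chan and Li (2023) fit low-rank models to sampled rows of the adjacency matrix. Tran and Vo (2021) correct the bias of a random walk on a dense block model. Sapargali, Buttazzo and Kauermann (2026) derive the likelihood of a one-seed snowball sample from an Erdős–Rényi graph. Estimating a population size from repeated encounters is also an established idea (Frank and Snijders, 1994; Ben-Hamou, Oliveira and Peres, 2018).

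Several of our tools come from elsewhere. Abbe and Sandon (2015) and Borgs, Chayes, Shah and Yu (2017) compare nodes through paths of several lengths. Gunderson, Bravo-Hermsdorff and Orbanz (2023) apply matrix pencils to subgraph densities of degree-separated block models. We use color coding (Alon, Yuster and Zwick, 1995), Grothendieck's inequality as in Guédon and Vershynin (2016), and a symmetrization argument of Gittens and Tropp (2009). For $L=2$, the scale $d^3\asymp n$ is the threshold of a bipartite block model with sides $d$ and $n$ (Florescu and Perkins, 2016). Homomorphism densities as complete invariants go back to Lovász (2012). See Grebík and Rocha (2022) for trees, and Sogan and Rebafka (2026) for rooted densities in a fully observed graph.

Our contributions are the following.

- We recover an arbitrary bounded positive kernel, the distribution of types and the population size from one view, at the sharp threshold. The selection bias is estimated from the view and removed.
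- We classify the models that a view can distinguish below this threshold, and compute the limiting total variation distance between any two of them.
- We find the distance up to which the individual can estimate other people's connection probabilities.

### 1.2 Outline of the paper

Section 2 describes the view and the model, Section 3 the estimator, and Section 4 the results. Section 5 discusses limitations. The proofs are in the Supplementary Materials that follow it.

## 2 Problem setup

### 2.1 The view of an individual

Node 1 is the center of a graph on $[n]$. Let $S_t$ be the set of nodes at distance $t$ from it and $B_t$ the ball of radius $t$. The nodes of $S=S_1$ are the *friends*. The *view* of depth $L\ge2$ consists of all edges with an endpoint in $B_{L-1}$. The estimators of Section 3 use only this unlabeled rooted graph. Our lower bounds also allow the observer to know the labels, $n$ and $\rho$.

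We use two elementary facts.

- **Visibility.** Every closed walk of length at most $2L$ through node 1 lies in the view.
- **Thinning.** Deleting edges independently turns the view of a denser network into that of a sparser one. Hence lowering $\rho$ cannot increase the total variation distance between two models.

### 2.2 A general latent space model

The types $\xi_1,\dots,\xi_n$ are independent and uniform on $[0,1]$. Given the types, edges are independent with probabilities
$$P_{uv}=\rho\,W(\xi_u,\xi_v).$$
The kernel $W$ belongs to the class $\mathcal W_M$ of symmetric measurable functions with $1/M\le W\le M$ and $\iint W=1$. Types from any standard probability space can be represented in this way, so $W$ also encodes their distribution. We assume $\rho\le1/(2M)$ and $d=n\rho\to\infty$, and put
$$\ell=2L-2,\qquad \lambda_r=d^{2L-r}/n,\qquad \lambda=\lambda_1 .$$

The inner-product model $\operatorname{logit}P_{uv}=\alpha_u+\alpha_v+z_u^\top z_v$ is a special case, when the pairs $(\alpha_u,z_u)$ are i.i.d. and bounded apart from a common sparsity offset. Its kernel depends on that offset, but stays in a compact subset of $L^2$.

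### 2.3 Notation

Let $T$ be the integral operator of $W$, with eigenvalues $\mu_a$ and orthonormal eigenfunctions $\varphi_a$. Let $W_j$ be the kernel of $T^j$, and $D(x)=\int W(x,y)\,dy$. Define
$$\omega(s)^2=\sum_a\min(\mu_a^2,s^2)\le js^2+\inf_{\operatorname{rank}U\le j}\|W-U\|_2^2\qquad(j\ge1).$$
Thus $\omega(s)\to0$ as $s\to0$, uniformly on compact sets of kernels. The top eigenvalue lies in $[1,M]$, so $\omega(s)\ge s$ for $s\le1$.

The distance $\delta_2(U,U')$ is the infimum of the $L^2$ distance over all couplings of the type spaces. For matrices, $\|\cdot\|$ is the operator norm and $\|Z\|_{\infty\to1}=\max x^\top Zx'$ over sign vectors. Constants depend only on $M$ and $L$ unless stated otherwise. "W.h.p." means with probability tending to one.

## 3 Parameter estimation

Paths of length $\ell$ or $\ell-1$ between two friends are visible. Suppose for the moment that $W$ has finite rank. Let $\Lambda$ hold its eigenvalues and $\Phi$ the values of its eigenfunctions at the friends. The two matrices of path counts then have means proportional to $\Phi\Lambda^\ell\Phi^\top$ and $\Phi\Lambda^{\ell-1}\Phi^\top$.

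The friends are a biased sample, so $\Phi^\top\Phi$ is an unknown matrix. It cancels in
$$Q=(\Phi\Lambda^\ell\Phi^\top)^+\,\Phi\Lambda^{\ell-1}\Phi^\top,\qquad\text{which satisfies}\qquad \Lambda^j\Phi^\top Q=\Lambda^{j-1}\Phi^\top .$$
Multiplying by $Q$ therefore shortens paths by one step, and repeating this leads back to single edges. Two ratios govern the procedure, and both are of order $\lambda$: the number of even paths *per friend*, and the number of odd paths *in total*.

For a symmetric matrix $Y$, its *inverse at level $t$* inverts the eigenvalues of modulus at least $t\|Y\|$ and sets the others to zero.

**Algorithm 1.** The input is the view, $M$, and a radius $1\le r\le L$. Put $k=2L-1-r$.

1. Give each node other than 1 an independent uniform color out of $3\ell(2L+1)$ colors. Divide the colors into $2L+1$ palettes of equal size, and run steps 2–4 for each palette.
2. Fix one color of the palette. The friends of that color are the *anchors*, and $m$ is their number. Take three disjoint lists of other colors in the palette, of lengths $\ell-1$, $\ell-2$ and $k-1$. For distinct anchors $i,j$, let $N_{ij}$ count the paths of length $\ell$ from $i$ to $j$ whose interior nodes follow the first list. Let $N'_{ij}$ count those of length $\ell-1$ that follow the second. Both diagonals are zero. For $v\in B_r$ outside the palette, let $y_v(j)$ count the paths of length $k$ from $v$ to $j$ that follow the third list.
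3. Let $\bar N$ be the mean off-diagonal entry of $N$. Let $\hat K_\ell$ be the Frobenius projection of $N$ onto the positive semidefinite matrices with diagonal at most $2M^4\bar N$. Put $\hat s=\min(m,m^{2-r}\bar N)^{-1/(60\ell)}$.
4. Let $\hat K_\ell^+$ be the inverse of $\hat K_\ell$ at level $\hat s^{\,\ell}$, and $\Pi$ the projection onto its range. Put
$$\hat K_{\ell-1}=\tfrac12\Pi(N'+N'^\top)\Pi,\qquad Q=\hat K_\ell^+\hat K_{\ell-1},\qquad \hat K_1=\hat K_{\ell-1}Q^{\ell-2}.$$
The matrix $\hat K_1$ is symmetric. With $\hat K_1^+$ its inverse at level $\hat s$, put $H=Q^{k-1}\hat K_1^+(Q^\top)^{k-1}$.
5. For distinct $u,v\in B_r$, output $\hat P_{uv}=y_u^\top Hy_v$. Use the first palette whose deletion leaves both $u$ and $v$ within distance $r$ of the center.

Such a palette exists, because two shortest paths meet at most $2L$ palettes. By visibility, every count equals the corresponding count in the full network. The computation consists of matrix products, eigendecompositions and one semidefinite projection per palette, so it takes polynomial time.

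To estimate the global model, take $r=1$. The probability that a friend $v$ entered the sample is $P_{1v}$, which we have just estimated. We can therefore weight the friends as in Horvitz and Thompson (1952). Put $\underline p=(2M^2|S|)^{-1}\sum_{v\in S}\hat P_{1v}$ and
$$w_v=\frac1{\max(\hat P_{1v},\underline p)},\qquad \hat n=\sum_{v\in S}w_v,\qquad \hat\pi_v=\frac{w_v}{\hat n},\qquad \hat\rho=\sum_{u\ne v\in S}\hat\pi_u\hat\pi_v\hat P_{uv}.$$
Let $\hat W$ be the step kernel with blocks of measure $\hat\pi_v$, off-diagonal values $\hat P_{uv}/\hat\rho$, and zero diagonal blocks.

## 4 Theoretical results

### 4.1 Estimation above the threshold

The ball $B_r$ has size of order $b_r=\min(n,d^r)$. We measure the error on it by
$$\mathcal L_r=\frac1{\rho^2b_r^2}\sum_{u\ne v\in B_r\setminus\{1\}}(\hat P_{uv}-P_{uv})^2 .$$

**Theorem 1 (Connection probabilities).** *Suppose $\lambda_r\to\infty$, and put $s=\min(d,\lambda_r)^{-1/(60\ell)}$. Uniformly over $\mathcal W_M$, Algorithm 1 satisfies $\mathcal L_r=O_p(\omega(s)^2)$. If $r=1$, then also*
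$$\frac1{\rho^2d}\sum_{v\in S}(\hat P_{1v}-P_{1v})^2=O_p(\omega(s)^2).$$

**Theorem 2 (The global model).** *Suppose $d^{2L-1}/n\to\infty$. For every $W\in\mathcal W_M$, in probability,*
$$\hat n/n\to1,\qquad \hat\rho/\rho\to1,\qquad \delta_2(\hat W,W)\to0 .$$
*The convergence is uniform on $L^2$-compact subsets of $\mathcal W_M$.*

**Remark 1.** The ratio $\lambda$ may diverge arbitrarily slowly. No smoothness, rank or eigenvalue gap is assumed. For $r=L$ the ball contains all but $o_p(n)$ nodes, since Lemma 1 below gives $y_v\ne0$ w.h.p. for each $v$. In particular, at depth 2 the whole probability matrix is estimable once $\rho\gg n^{-1/2}$, with no imbalance term.

**Remark 2.** In the inner-product model, clip $\hat P_{uv}$ to $[\hat\rho/(2M),\min(2M\hat\rho,3/4)]$, take logits, and center rows and columns with the weights $\hat\pi$. This estimates the friends' inner products in mean square, with positions centered at the *population* mean. The displacement of a neighborhood from the rest of society can thus be estimated from inside it.

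### 4.2 Identification below the threshold

A *pattern with $j$ links* is a rooted graph built in three steps.

1. Take a tree on $j+1$ nodes, called friends, and replace each of its edges by a path of length $\ell$, called a *link*.
2. Join every friend to a new root.
3. Attach finitely many pendant trees to non-root nodes, keeping all nodes within distance $L$ of the root.

A pattern with no links is a tree. The simplest pattern with one link is a cycle of length $2L$. For a pattern $F$, let
$$t_x(F,W)=\int\prod_{uv\in F}W(x_u,x_v)\prod_{v\ne\text{root}}dx_v,\qquad x_{\text{root}}=x .$$
For $c\in\{0,1,\dots,\infty\}$, the *signature* $\tau_c(W,x)$ lists $t_x(F,W)$ over all patterns with at most $c$ links. Let $\mathbb P_W$ be the law of the view, and $\mathbb P_{W,x}$ its law given $\xi_1=x$.

**Theorem 3 (Classification).** *Suppose $\lambda\to0$. Let $W,W'\in\mathcal W_M$, with the same known $n$ and $\rho$.*

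*(a) If $d\lambda^j\to\infty$, then $t_{\xi_1}(F,W)$ is consistently estimable for every pattern $F$ with at most $j$ links.*

*(b) Suppose $c=\infty$ or $d\lambda^{c+1}\to0$. If $\tau_c(W,x)=\tau_c(W',x')$, then $\mathrm{TV}(\mathbb P_{W,x},\mathbb P_{W',x'})\to0$.*

*(c) Suppose $c$ is as in (b), and $d\lambda^j\to\infty$ for every finite $j\le c$. Then, with $\xi$ uniform,*
$$\lim\mathrm{TV}(\mathbb P_W,\mathbb P_{W'})=\mathrm{TV}\big(\operatorname{Law}\tau_c(W,\xi),\operatorname{Law}\tau_c(W',\xi)\big).$$

Since $d\lambda^c=d^{(2L-1)c+1}/n^c$, this gives the first two rows of the table in Section 1. The next two examples show that every transition occurs.

**Example 1.** Fix $c\ge1$. Let $W=1+\theta\phi(x)\phi(y)$, where $\theta>0$ is small and $\phi$ is centered and takes $c+3$ given values. Choose two fully supported laws for $\phi$ whose moments agree up to order $c+1$ and differ at order $c+2$. Take centers with the same value $\phi(x)\neq0$. The signature $\tau_c$ involves only moments up to order $c+1$, so it is the same in both models. The star with $c+1$ links has density
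$$\int\big(1+\theta\phi(x)\phi\big)\big(1+\theta^{2L-1}\|\phi\|_2^{2\ell}\phi(x)\phi\big)^{c+1},$$
which is different in the two models.

**Example 2 (Imbalance carries information).** Take any $W_0$ and a set $\mathcal B$ of types with $0<|\mathcal B|<1$. Give every node an independent fair sign $\sigma$. Let $W^*$ equal $W_0(1+\sigma\sigma'/4)$ when both types lie in $\mathcal B$, and $W_0$ otherwise. The two kernels have different $L^2$ norms, so $\delta_2(W^*,W_0)>0$.

A center outside $\mathcal B$ has friends balanced between the signs. Removing the root from a pattern leaves a tree, so the signs average out and $\tau_\infty$ is the same in both models. Such a center cannot detect the split while $\lambda\to0$. In contrast, if $W_0\equiv1$, a center in $\mathcal B$ has $2L$-cycle density $1+4^{-2L}|\mathcal B|^{2L-1}$. It detects the split as soon as $d\gg n^{1/(2L)}$.

If $W_0\propto1+\mathbf 1_{\mathcal B\times\mathcal B}$, the logits in both models are a constant plus nonnegative multiples of $\mathbf 1_{\mathcal B\times\mathcal B}$ and $\sigma\sigma'\mathbf 1_{\mathcal B\times\mathcal B}$. Both are then inner-product models of dimension at most two. So the exponent in Theorem 2 cannot be improved within the model of Wang et al. (2025).

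### 4.3 Sharpness of the thresholds

Let $W^\pm=1\pm\sigma\sigma'/2$ be the assortative and disassortative models with two equal blocks. Their triangle densities differ, so $\delta_2(W^+,W^-)>0$.

**Theorem 4.** *(a) If $\lambda=O(1)$, then $\limsup\mathrm{TV}(\mathbb P_{W^+},\mathbb P_{W^-})<1$. Hence no estimator of $W$ is consistent at both.*

*(b) If $\lambda_r=O(1)$, no estimator achieves $\mathcal L_r\to0$ in probability under $W^+$, even when $W^+$, $n$ and $\rho$ are known.*

## 5 Discussion

A single view identifies the global model long before it reaches most of the population. Neighborhood imbalance is not an obstacle above the threshold, and below it an imbalanced individual may know more than a balanced one.

The thresholds are sharp, but we have not tried to optimize the rate in Theorem 1, whose exponent is small. We do not describe the limit experiment in the critical windows $d\lambda^c\asymp1$ and $\lambda\asymp1$. Theorem 3 compares models with the same $n$ and $\rho$. Dyadic covariates, heavy-tailed degrees and kernels with zeros are outside our model.

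# Supplementary Materials

## A Proofs of Theorems 1 and 2

### A.1 Path counts

**Lemma 1.** *Let $J,J'$ be disjoint sets of nodes with given types. Let $V_1,\dots,V_{p-1}$ be further disjoint sets, of sizes $\asymp n$, with independent uniform types. For $i\in J$ and $j\in J'$, count the paths $i,v_1,\dots,v_{p-1},j$ with $v_t\in V_t$. Divide by $\rho^p\prod|V_t|$, subtract $W_p(\xi_i,\xi_j)$, and call the result $Z_{ij}$. Then $\mathbb EZ=0$, and the following hold.*

*(a) For unit vectors $x,x'$,*
$$\mathbb E(x^\top Zx')^2\le C\Big(\frac{|J||J'|}n+\frac{|J|+|J'|}d+\frac n{d^p}\Big).$$

*(b) If $p\ge2$ and $|J|,|J'|\le Cd$, then $\mathbb E\|Z\|_{\infty\to1}\le Cd^2(1/d+n/d^{p+1})^{1/2}$.*

*The same bounds hold for $J=J'$ if the diagonal of $Z$ is set to zero.*

*Proof.* Two paths are independent unless they share an interior node or an edge. Pairs of paths that share $v$ interior nodes and $e$ edges, in prescribed positions, contribute at most $Cn^{-v}\rho^{-e}$ to the covariance. For identical paths this is $Cn/d^p$. Otherwise the shared part splits into segments. A segment with $e'$ edges contributes $d^{-e'}$ if it contains an endpoint, and $n^{-1}d^{-e'}$ if it does not. Therefore
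$$|\mathbb EZ_{ij}Z_{i'j'}|\le C\Big(\frac1n+\frac{\mathbf 1\{i=i'\}+\mathbf 1\{j=j'\}}d+\frac n{d^p}\mathbf 1\{i=i',j=j'\}\Big),\tag{1}$$
which gives (a).

For (b), let $\mathcal F$ be generated by all types and all edges except those between $V_{p-1}$ and $J'$. The columns $Z_j$ are independent given $\mathcal F$. Apply symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Chapters 4 and 6) to $\max_x\sum_j|x^\top Z_j|$. With independent signs $\epsilon_j$, this gives
$$\mathbb E\|Z\|_{\infty\to1}\le\mathbb E\max_x\sum_j\mathbb E\big[|x^\top Z_j|\,\big|\,\mathcal F\big]+C\sum_i\mathbb E\Big|\sum_j\epsilon_jZ_{ij}\Big| .$$
By (1), the last term is at most $Cd(1+n/d^{p-1})^{1/2}$, as required.

Given $\mathcal F$, each $Z_{ij}$ is an affine function of independent edges with nonnegative coefficients. So for every sign vector $x$,
$$\mathbb E\big[|x^\top Z_j|\,\big|\,\mathcal F\big]\le\sum_i|\mathbb E(Z_{ij}\mid\mathcal F)|+\operatorname{Var}(\mathbf 1^\top Z_j\mid\mathcal F)^{1/2}.$$
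By (1), the variance has mean at most $C(d+n/d^{p-1})$. Also $\mathbb E[\mathbb E(Z_{ij}\mid\mathcal F)^2]=\mathbb EZ_{ij}Z_{ij'}\le C/d$, where $j'$ is an added node with the same type as $j$. Summing over $j$ proves (b).

Finally, a matrix with zero diagonal equals four times the average of its restrictions to $J_0\times(J\setminus J_0)$, over all $J_0\subseteq J$. Convexity gives the last claim. ∎

### A.2 Stability of the pencil

**Lemma 2.** *Let $\Lambda=\operatorname{diag}(\mu_a)$ be invertible with $1\le\|\Lambda\|\le M$. Let $\Phi^\top\Phi$ have eigenvalues in $[1/C,C]$, and put $K_j=\Phi\Lambda^j\Phi^\top$. Suppose $s$ is small enough, $\hat s\asymp s$, and the matrices in Algorithm 1 satisfy*
$$\|\hat K_\ell-K_\ell\|\le s^\ell,\qquad \|\hat K_{\ell-1}-\Pi K_{\ell-1}\Pi\|\le s^{\ell-1}.$$
*Put $\Gamma=\Lambda^k\Phi^\top H\Phi\Lambda^k$ and $\Delta=\operatorname{diag}(\min(|\mu_a|,s))$. Then*
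$$\|H\|\le Cs^{1-2k},\qquad\|\Delta^{-1}(\Gamma-\Lambda)\|\le C .$$

*Proof.* Here $O(\cdot)$ refers to operator norms. Multiplying by $\Phi$ on the left, or by $\Phi^\top$ on the right, changes norms by bounded factors. Call row $a$ *high* if $|\mu_a|\ge s$, and *low* otherwise. Splitting the rows of any matrix $Y$ gives
$$\|\Lambda^jY\|\le s^j\|Y\|+s^{j-p}\|\Lambda^pY\|\qquad(0\le j\le p).\tag{2}$$

Since $\|\hat K_\ell\|\asymp1$, we have $K_\ell(I-\Pi)=O(s^\ell)$. By (2), $\Lambda^{\ell-1}\Phi^\top(I-\Pi)=O(s^{\ell-1})$. Hence $\hat K_{\ell-1}=K_{\ell-1}+O(s^{\ell-1})$.

Let $Q_0=\Phi(\Phi^\top\Phi)^{-1}\Lambda^{-1}\mathbf 1\{|\Lambda|\ge s\}\Phi^\top$. Then $Q_0=O(1/s)$ and $K_\ell Q_0=K_{\ell-1}+O(s^{\ell-1})$. It follows that $\hat K_{\ell-1}=\hat K_\ell Q_0+O(s^{\ell-1})$. Multiplying by $\hat K_\ell^+=O(s^{-\ell})$ gives $Q=O(1/s)$.

Put $Y=\Lambda\Phi^\top Q-\Phi^\top$. The identity $\hat K_\ell Q=\hat K_{\ell-1}$ gives $\Lambda^{\ell-1}Y=O(s^{\ell-1})$, so the high rows of $Y$ are $O(1)$. The low rows are $O(1)$ because $Q=O(1/s)$. By (2), $\Lambda^iY=O(s^i)$ for $0\le i\le\ell-1$. Telescoping, for $1\le j\le\ell$,
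$$\Lambda^j\Phi^\top Q^{j-1}=\Lambda\Phi^\top+\sum_{i=1}^{j-1}\Lambda^iYQ^{i-1}=\Lambda\Phi^\top+O(s).\tag{3}$$
In particular $\hat K_1=K_1+O(s)$. Thus $\hat K_1^+=O(1/s)$, which gives the bound on $H$. By the definition of the truncated inverse, $\|\hat K_1^+\hat K_1\|\le1$ and $\hat K_1\hat K_1^+\hat K_1=\hat K_1+O(s)$.

Let $U=\Lambda^k\Phi^\top Q^{k-1}$, so that $\Gamma=U\hat K_1^+U^\top$. By (3), $\Phi U=\hat K_1+O(s)$. Hence $\hat K_1^+U^\top=O(1)$ and $\Phi\Gamma\Phi^\top=K_1+O(s)$. So $\Gamma-\Lambda=O(s)$, which handles the high rows of $\Delta^{-1}(\Gamma-\Lambda)$. The low rows of $\Delta^{-1}U$ are $O(s^{k-1}\|Q\|^{k-1})=O(1)$, and those of $\Delta^{-1}\Lambda$ are $O(1)$. This handles the low rows. ∎

### A.3 Proof of Theorem 1

Put $n_*=\min(d,\lambda_r)=s^{-60\ell}$, and note that $\lambda\ge\lambda_r$. There are finitely many palettes, so it suffices to treat one.

**Step 1: normalization.** Condition on the colors, $\xi_1$ and $m$. The color classes have equal sizes up to factors $1+O_p(n^{-1/2})$, and $m\asymp d$ w.h.p. The anchor types $X_1,\dots,X_m$ are i.i.d. with density $\nu=W(\xi_1,\cdot)/D(\xi_1)\in[M^{-2},M^2]$.

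Divide $N$, $N'$ and $y_v$ by the normalizers of Lemma 1, and further by $m$, $m$ and $\sqrt m$ respectively. For fixed $\hat s$, the matrix $H$ is homogeneous of degree $\ell-2k$ in $N$ and $2k-\ell-1$ in $N'$. Substituting the normalizers shows that the original $\hat P_{uv}$ is $\rho(1+O_p(n^{-1/2}))$ times the normalized $y_u^\top Hy_v$. From now on all matrices are normalized.

**Step 2: even paths.** Let $K^*=m^{-1}[W_\ell(X_i,X_j)]$. It is positive semidefinite because $\ell$ is even. Lemma 1(b) gives $\|N-K^*\|_{\infty\to1}=O_p(mn_*^{-1/2})$.

Any two values of $W_\ell$ differ by a factor of at most $M^4$. So w.h.p. $K^*$ is feasible in step 3 of the algorithm, the diagonal bound there is $O(1/m)$, and $\hat s\asymp s$.

Grothendieck's inequality gives $|\langle Z,Y\rangle|\le2\|Z\|_{\infty\to1}\max_iY_{ii}$ for positive semidefinite $Y$. Combining it with the projection inequality,
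$$\|\hat K_\ell-K^*\|_F^2\le\langle N-K^*,\hat K_\ell-K^*\rangle=O_p(n_*^{-1/2}).$$

**Step 3: truncation.** Put $s_0=s^{10\ell}$, so that $n_*=s_0^{-6}$. Let $\Lambda$ and $\varphi(x)$ collect the eigenvalues and eigenfunctions with $|\mu_a|\ge s_0$. We define $\varphi_a=\mu_a^{-1}T\varphi_a$ at every point, so Bessel's inequality gives $\|\Lambda\varphi(x)\|\le M$.

Let $\Phi$ have rows $m^{-1/2}\varphi(X_i)^\top$. The mean of $\Phi^\top\Phi$ has eigenvalues in $[M^{-2},M^2]$. Its mean squared Frobenius deviation is at most $C/(ms_0^4)\to0$. So $\Phi$ is as in Lemma 2 w.h.p.

Let $R_j=W_j-\varphi^\top\Lambda^j\varphi$ and $\mathbf R_j=m^{-1}[R_j(X_i,X_{i'})]$. We have $|R_j|\le C/s_0$. Separating the distinct index quadruples from the rest,
$$\mathbb E\operatorname{tr}\mathbf R_j^4\le M^8\sum_{|\mu_a|<s_0}\mu_a^{4j}+\frac C{ms_0^4}\le Cs_0^2 .$$
Thus $\|\mathbf R_j\|=O_p(s^{5\ell})$ for each fixed $j$. With Step 2, this gives $\|\hat K_\ell-K_\ell\|=o_p(s^\ell)$. Since $\operatorname{tr}\hat K_\ell\le C$, also $\operatorname{rank}\Pi\le Cs^{-\ell}$ w.h.p.

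**Step 4: the other paths.** Given the anchors and their types, $\Pi$ is independent of $N'$. Apply Lemma 1(a) to an orthonormal basis of the range of $\Pi$. The conditional mean of $\|\Pi(N'-\mathbb EN')\Pi\|_F^2$ is at most $Cs^{-2\ell}/n_*$. Moreover $\mathbb EN'=K_{\ell-1}+\mathbf R_{\ell-1}+O(1/m)$. Hence Lemma 2 applies w.h.p.

Let $\mathcal F$ be generated by the colors, $\xi_1$, the anchors and their types, $N$ and $N'$. Put
$$\eta_v=\Pi\big(y_v-\Phi\Lambda^k\varphi(\xi_v)\big).$$
This is the projection of the centered path counts plus that of the vector $m^{-1/2}(R_k(\xi_v,X_i))_i$. By Lemma 1(a), the first part has conditional second moment at most $Cs^{-\ell}/n_*$.

For $v\ne1$, the second part has conditional second moment $\operatorname{tr}(\Pi\mathbf R_{2k})=O_p(s^{4\ell})$. For $v=1$ and $r=1$ we have $k\ge2$, so $\|R_k(\xi_1,\cdot)\|_2\le Ms_0$, and the second part has squared norm $O_p(s_0^2)$. In both cases,
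$$\mathbb E\big[\|\eta_v\|^2\mid\mathcal F\big]=O_p(s^{4\ell}).\tag{4}$$

**Step 5: summation.** We have $H=\Pi H\Pi$, $\|\Phi\Lambda^k\varphi(x)\|\le C$ and $k\le\ell$. Therefore
$$|y_u^\top Hy_v-W(\xi_u,\xi_v)|\le|e(\xi_u,\xi_v)|+Cs^{1-2\ell}\big(\|\eta_u\|+\|\eta_v\|+\|\eta_u\|\|\eta_v\|\big),\tag{5}$$
where $e(x,y)=\varphi(x)^\top(\Gamma-\Lambda)\varphi(y)-R_1(x,y)$. By Lemma 2,
$$\int e(x,y)^2dy\le C\chi(x),\qquad \chi(x)=\|\Delta\varphi(x)\|^2+\|R_1(x,\cdot)\|_2^2 .$$
The function $\chi$ is nonrandom, and $\int\chi=\omega(s)^2$.

Let $B'$ be the ball of radius $r$ after deleting the palette. Given the colors and types, $B'$ is independent of all the path counts, since these use only edges that touch the palette. For distinct $u,v\ne1$,
$$\Pr(u\in B'\mid\text{types})\le Cb_r/n,\qquad\Pr(u,v\in B'\mid\text{types})\le Cb_r^2/n^2 .$$
For the second bound, the three nodes $1,u,v$ lie on a tree with $j\le2r$ edges, and such a tree has at most $n^{j-2}(M\rho)^j$ expected copies. The first bound is similar.

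Square (5), sum over $u\ne v\in B'\setminus\{1\}$, and use (4) and Markov's inequality. The sum is $b_r^2\,O_p(\omega(s)^2+s^2)$. For $r=1$, summing instead with $u=1$ gives $d\,O_p(\chi(\xi_1)+s^2)$, and $\chi(\xi_1)=O_p(\omega(s)^2)$. Since $n^{-1/2}\le s\le\omega(s)$, the theorem follows. ∎

### A.4 Proof of Theorem 2

By Theorem 1, w.h.p. $\rho/(3M^3)\le\underline p\le\rho/M$. Hence $w_v\le C/\rho$ and
$$\sum_{v\in S}|w_v-1/P_{1v}|\le C\rho^{-2}\sum_{v\in S}|\hat P_{1v}-P_{1v}|=O_p(n\,\omega(s)).$$
For bounded $g$, Chebyshev's inequality gives $n^{-1}\sum_{v\in S}g(\xi_v)/P_{1v}=\int g+O_p(d^{-1/2})$. Therefore $\hat n/n\to1$, $\hat\pi_v\le C/d$ w.h.p., and $\sum_v\hat\pi_vg(\xi_v)\to\int g$.

For a kernel $U$, let $U^S$ be the step kernel with the blocks of $\hat W$ and off-diagonal values $U(\xi_u,\xi_v)$. Theorem 1 gives $\|(\hat\rho/\rho)\hat W-W^S\|_2\to0$.

Choose a bounded step function $U$ with $\|W-U\|_2\le\epsilon$. Then
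$$\|W^S-U^S\|_2^2\le Cd^{-2}\sum_{u\ne v\in S}(W-U)^2(\xi_u,\xi_v)=O_p(\epsilon^2).$$
The $\hat\pi$-mass of each step converges to its measure, so $\delta_2(U^S,U)\to0$. Letting $\epsilon\to0$ gives $\delta_2((\hat\rho/\rho)\hat W,W)\to0$. Integrating gives $\hat\rho/\rho\to1$, and the claim follows. On a compact set of kernels, finitely many $U$ suffice for each $\epsilon$, which gives uniformity. ∎

## B Proof of Theorem 3

### B.1 Part (a)

Every copy of $F$ rooted at node 1 is visible. Divide the number of labeled copies by $n^{v(F)}\rho^{e(F)}$, where $v$ counts non-root nodes and $e$ counts edges. Given $\xi_1$, the result has mean $t_{\xi_1}(F,W)+o(1)$.

Sorting pairs of copies by their overlap bounds the variance by $C_F\sum_{F'}n^{-v(F')}\rho^{-e(F')}$. The sum is over subgraphs $F'$ that contain the root and at least one other node.

The quantity $n^{v(F')}\rho^{e(F')}$ factors over the trees obtained by removing the root from $F'$. A tree not joined to the root contributes at least $n$. A tree joined to it by $a\ge1$ edges contains $a\le j+1$ friends, and hence at least $a-1$ complete links. It contributes at least
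$$d^{a+(a-1)\ell}/n^{a-1}=d\lambda^{a-1}\ge d\lambda^j .$$
So the variance tends to zero. ∎

### B.2 Part (b)

By thinning, we may assume $d\ge n^{1/(3L)}$. Fix the center's type $x_1=x$. For a labeled view $G$, write $V=B_L$ and $I=B_{L-1}$. The plan is to approximate the likelihood by a product over the components of $G-\{1\}$.

**Step 1: typical views.** Let $\mathcal G$ be the set of views in which all degrees are at most $2Md$, and each component of $G-\{1\}$ forms a pattern with the root. The degree bound holds w.h.p. by Chernoff's inequality.

A connected rooted graph with $e$ edges and $\gamma$ independent cycles has at most $(Md)^e/n^\gamma$ expected copies. Three things can prevent a component from being a pattern.

- There may be an edge within a layer, a node of $I$ with two parents, or a node of $S_L$ with two parents descending from the same friend. Each gives a unicyclic graph with at most $2L-1$ edges, and has probability $O(\lambda)$.
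- Failing that, each pair of parents of a node in $S_L$ defines a link. Two links may share a node that is not a friend. This gives two independent cycles with at most $4L-2$ edges in total, and has probability $O(\lambda^2)$.
- The links may form a cycle among the friends. This has probability at most $\sum_{j\ge2}(C\lambda)^j$.

So $\Pr(\mathcal G)\to1$. The same count shows that, for fixed $j$,
$$\mathbb E\,\#\{\text{components with at least }j\text{ links}\}\,\mathbf 1_{\mathcal G}\le C_jd\lambda^j .\tag{6}$$

**Step 2: the likelihood.** Write $W_{uv}=W(x_u,x_v)$. The joint density of $G$ and the types on $V\setminus\{1\}$ is
$$p=\prod_{uv\in G}\rho W_{uv}\ {\prod}'(1-\rho W_{uv})\ \Big(\int\prod_{u\in I}\big(1-\rho W(x_u,y)\big)dy\Big)^{n-|V|}.\tag{7}$$
Here $\prod'$ runs over non-adjacent pairs in $V$ with an endpoint in $I$.

Put $h(y)=\rho\sum_{u\in I}W(x_u,y)$. On $\mathcal G$ we have $|S_t|\le Cd^t$ and $h\le Cd^L/n$. Since $L\ge2$, each of $\rho|I|^2$, $\rho|V|$, $n\rho^2|I|$ and $n(d^L/n)^3$ is $O(\lambda)$. Taylor expansion of the logarithms therefore gives
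$$p=\prod_{uv\in G}\rho W_{uv}\cdot\exp\Big\{-n\!\int\! h-\sum_{v\in S_L}h(x_v)+\frac n2\!\int\! h^2+|V|\!\int\! h-\frac n2\Big(\int\! h\Big)^2+O(\lambda)\Big\}.\tag{8}$$

**Step 3: a Poisson model.** We compare (8) with the following construction.

- The friends form a Poisson process of intensity $dW(x_1,y)\,dy$.
- Each pair of friends receives a Poisson process of links. Its intensity on the interior types is $n^{\ell-1}\rho^\ell$ times the product of $W$ along the link.
- Every other node $u$ of depth less than $L$, and every friend, receives Poisson offspring of intensity $dW(x_u,y)\,dy$, recursively down to depth $L$.
- The non-root nodes receive uniformly random distinct labels from $\{2,\dots,n\}$.

Put $\kappa=d^\ell/n=\lambda/d$. On $\mathcal G$, the density of this model is
$$p_1=\frac{n^{|V|-1}}{(n-1)\cdots(n-|V|+1)}\prod_{uv\in G}\rho W_{uv}\prod_{u\in I}e^{-dD(x_u)}\exp\Big\{-\kappa\sum_{i<j\in S}W_\ell(x_i,x_j)\Big\}.$$
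The first factor is $\exp\{|V|^2/(2n)+O(\lambda)\}$, and $d\sum_{u\in I}D(x_u)=n\int h$. With $f=\sum_{i\in S}W_{L-1}(x_i,\cdot)$, the last exponent is $-\kappa\|f\|_2^2/2+O(\lambda)$. Hence
$$\log\frac p{p_1}=-\sum_{v\in S_L}h(x_v)+\frac n2\int h^2+\frac\kappa2\|f\|_2^2-\frac{(|V|-n\int h)^2}{2n}+O(\lambda).\tag{9}$$

We show that (9) is $O_p(\lambda)$ under $p$. Let $a_t=\sum_{v\in S_t}W(x_v,\cdot)$. Given the layers before $S_t$ and their types, the remaining nodes join $S_t$ independently. The total intensity of their types is $d\,a_{t-1}(y)(1+O(d^t/n))$. So for a bounded Hilbert-valued function $\psi$ determined by the earlier layers, Chebyshev's inequality gives
$$\sum_{v\in S_t}\psi(x_v)=d\int\psi\,a_{t-1}+O_p\big(\|\psi\|_\infty(d^{t/2}+d^{2t}/n)\big).\tag{10}$$

Note that $d\,a_{L-1}=nh+O(d^{L-1})$. Taking $t=L$ in (10), first with $\psi=h$ and then with $\psi=1$, gives
$$\sum_{v\in S_L}h(x_v)=n\!\int\! h^2+O_p(\lambda),\qquad\frac{(|V|-n\int h)^2}n=O_p(\lambda).$$

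For $2\le t\le L-1$, taking $\psi(y)=W(y,\cdot)$ gives $a_t=dTa_{t-1}+O_p(d^{t-1})$ in $L^2$. Iterating, $h=\rho d^{L-2}(f+O_p(1))$ in $L^2$. Since $\|f\|_2\le Cd$, it follows that $n\int h^2=\kappa\|f\|_2^2+O_p(\lambda)$.

The terms in (9) now cancel, so $p/p_1\to1$ in $p$-probability. As $p_1$ has total mass at most one, $\int_{\mathcal G}|p-p_1|\to0$.

**Step 4: factorization.** Under the Poisson model, $f$ has mean $\bar f=dW_L(x_1,\cdot)$. Write $\|f\|_2^2=2\langle f,\bar f\rangle-\|\bar f\|_2^2+\|f-\bar f\|_2^2$. Dropping the last term leads to
$$q=e^{|V|^2/(2n)+\lambda dW_{2L}(x_1,x_1)/2}\prod_{uv\in G}\rho W_{uv}\prod_{u\in I}e^{-dD(x_u)}\prod_{i\in S}e^{-\lambda W_{2L-1}(x_1,x_i)} .$$
On $\mathcal G$ we have $q=p_1\exp\{\lambda\|f-\bar f\|_2^2/(2d)+O(\lambda)\}$.

On the event $|S|\le2Md$, the variable $\|f-\bar f\|_2/\sqrt d$ has a sub-Gaussian tail with fixed constants. This follows from the bounded differences inequality given $|S|$, together with the Poisson tail bound for $|S|$. Since $\lambda\to0$, we get $\int_{\mathcal G}|q-p_1|\to0$, and therefore $\int_{\mathcal G}|p-q|\to0$.

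**Step 5: comparing the two models.** Integrate the types out of $q$. Up to a factor that does not depend on the model,
$$q(G)=e^{-dD(x_1)+\lambda dW_{2L}(x_1,x_1)/2}\prod_FZ_F ,$$
where $F$ runs over the patterns formed by the components, and
$$Z_F=\int\prod_{uv\in F}W_{uv}\prod_{u\in F\cap I,\,u\ne1}e^{-dD(x_u)}\exp\Big\{-\lambda\sum_{i\in F\cap S}W_{2L-1}(x_1,x_i)\Big\}.$$

A factor $D(x_u)$ attaches a pendant edge to $u$. A factor $W_{2L-1}(x_1,x_i)$ attaches to $i$ a new link leading to a new friend. Both operations turn patterns into patterns. If $c=\infty$, expand all the exponentials in their absolutely convergent series. This shows that $q(G)$ is a function of the signature, so $q(G)=q'(G)$ for the two models.

Now let $c$ be finite. By (6), w.h.p. every component has $j(F)\le c$ links. Replace the last exponential in $Z_F$ by its Taylor polynomial of degree $c-j(F)$. The integrand is positive, so this changes $Z_F$ by a factor $1+O(\lambda^{c+1-j(F)})$, with constants that may depend on $c$. After expanding the factors $e^{-dD}$, the modified $Z_F$ is a function of $\tau_c$.

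The value $D(x_1)$ is a coordinate of $\tau_0$. The value $W_{2L}(x_1,x_1)$ is a coordinate of $\tau_1$, and if $c=0$ its coefficient $\lambda d/2$ tends to zero. Therefore, by (6),
$$\Big|\log\frac{q(G)}{q'(G)}\Big|\le C\sum_F\lambda^{c+1-j(F)}+o(1)=O_p(d\lambda^{c+1})+o(1)=o_p(1).$$
Both true laws are within $o(1)$ of their approximations $q$ and $q'$ in $L^1(\mathcal G)$. Their total variation distance thus tends to zero. ∎

### B.3 Part (c)

Couple the two centers so that their signatures agree with the largest possible probability. Part (b) and dominated convergence give the upper bound on the limit.

By part (a), one sequence of statistics converges in probability to the signature under both models, in the product topology. Total variation cannot increase under a statistic, and it is lower semicontinuous under weak convergence. This gives the lower bound. ∎

## C Proof of Theorem 4

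Constants in this section may depend on the bound on $\lambda$ or $\lambda_r$. Let $\theta=\pm1/2$. By (7), the probability of a view together with the signs on $V$ is
$$2^{-|V|}\prod_{uv\in G}\rho(1+\theta\sigma_u\sigma_v)\ {\prod}'(1-\rho-\rho\theta\sigma_u\sigma_v)\ \Big(\gamma^{|I|}\cosh\Big(\beta\sum_{u\in I}\sigma_u\Big)\Big)^{n-|V|}.\tag{11}$$
Here $\gamma=((1-\rho)^2-\rho^2/4)^{1/2}$ and $\beta=\operatorname{artanh}\frac{\rho}{2(1-\rho)}\le C\rho$.

We have $|\log\cosh(y+y')-\log\cosh(y-y')|\le2|yy'|$. So reversing the signs on a set $U$ changes the logarithm of the last factor in (11) by at most
$$Cn\rho^2\,|I\cap U|\,|I\setminus U|.\tag{12}$$

### C.1 Part (a)

Let $\mathcal E$ be the event that $|S_t|\le Cd^t$ for all $t\le L$, and no edge of the view lies within a layer. For large $C$, the size bounds hold with probability at least $1/2$. Given the signs and layers, the edges within layers are independent with their original probabilities. Hence $\Pr(\mathcal E)\ge\frac12e^{-C\lambda}$.

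On $\mathcal E$, reverse $\theta$ and also the signs on the odd layers. Every edge factor in (11) is unchanged. In $\prod'$, only pairs whose layers have equal parity are affected. There are at most $Cd^{2L-2}$ such pairs, and each changes the logarithm by at most $C\rho$. The bound (12) is at most $Cn\rho^2d^{2L-3}=C\lambda$.

Summing over signs gives $\mathbb P_{W^-}(G)\ge e^{-C\lambda}\mathbb P_{W^+}(G)$ on $\mathcal E$. Thus $1-\mathrm{TV}\ge\frac12e^{-C\lambda}$. ∎

### C.2 Part (b)

Here $d^L=O(n)$, so $b_r\asymp d^r$. For $u\in S_r$, let $U$ consist of $u$ and its descendants in the view. Call $u$ *secluded* if the following hold:

- exactly one edge of the view leaves $U$;
- $|U|\le Cd^{L-r}$ and $|U\cap I|\le Cd^{L-r-1}$;
- $d^t/C\le|S_t|\le Cd^t$ for all $t\le L$.

This property is determined by the view.

Suppose $u$ is secluded, and reverse the signs on $U$. One edge factor in (11) changes, by a ratio of at most 3. At most $|U||I|+|U\cap I||V|\le Cd^{2L-r-1}$ factors of $\prod'$ change, which alters the logarithm by at most $C\lambda_r$. The bound (12) is also at most $C\lambda_r$.

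Hence, for every $v\in B_r\setminus\{u\}$, both values of $\sigma_u\sigma_v$ have posterior probability bounded away from zero. Every estimator of $P_{uv}$ then has posterior squared error at least $\rho^2/C$.

It remains to show that a given $u\ne1$ is secluded with probability at least $d^r/(Cn)$. Condition on the signs, and reveal the view of the graph with $u$ deleted. Call its layers $S_t'$ and its balls $B_t'$. Each unused node joins $S_t'$ independently, with probability $\asymp\rho|S_{t-1}'|$. By induction and Chebyshev's inequality, $|S_t'|\asymp d^t$ for all $t\le L$ w.h.p.

Now require three further events, which involve disjoint sets of unrevealed pairs.

1. Node $u$ has exactly one edge to $B_{L-1}'$, and it ends in $S_{r-1}'$. This has probability at least $\rho d^{r-1}/C$.
2. In the graph induced outside $B_L'$, the ball of radius $t$ around $u$ has at most $Cd^t$ nodes, for each $t\le L-r$. This has probability at least $1/2$, by Markov's inequality.
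3. If $r<L$, no edge joins $S_L'$ to that ball of radius $L-r-1$. Given the second event, this has probability at least $e^{-C\lambda_r}$.

Together these events make $u$ secluded. The expected number of secluded nodes is therefore at least $d^r/C$.

Clipping an estimator to $[\rho/2,3\rho/2]$ can only reduce its loss. After clipping, $\mathcal L_r\mathbf 1\{|B_r|\le Cd^r\}$ is bounded, and by the above its expectation is at least $1/C$. It cannot tend to zero in probability. ∎
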